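# The price of symmetry in convex sparse recovery: the 1-norm is optimal among weighted 1-norms but not among norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traonmilin and Vaiter proposed to rank convex regularizers by their compliance, the proportion of the sphere left free by their descent cones. They showed that the 1-norm is the best weighted 1-norm for 1-sparse vectors in dimension 3, as the symmetries of the sparse model suggest. We ask whether the best regularizer really has to share these symmetries. Among weighted 1-norms it does: the 1-norm is the unique optimum for every sparsity $k$ and every dimension $n>2k$. Among all norms it does not. When $n=2k+1$ is large, every convex regularizer invariant under sign changes, or under permutations, has compliance at most $(33/n)^n$. We construct an explicit polyhedral norm with compliance at least $(c/\log^9 n)^n$. The gain remains exponential in $n$ whenever $k/n$ lies in a fixed interval below $1/2$. In particular, the 1-norm is not always the best convex sparse regularizer for this measure.

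## 1 Introduction

Let $\Sigma_k$ be the set of vectors of $\mathbb R^n$ with at most $k$ nonzero coordinates. An unknown $x_0\in\Sigma_k$ is observed through $y=Mx_0$ and estimated by
$$x^*\in\arg\min_{Mx=y}R(x).\tag{1}$$
The regularizer $R$ is chosen, without knowledge of $M$, in the class $\mathcal C$ of finite coercive convex functions. Unless stated otherwise, we assume
$$k\ge1,\qquad d:=n-2k\ge1 .$$
For $d\le0$, uniform recovery requires an injective $M$.

### 1.1 Compliance measure

Let
$$\mathcal G(R):=\{z\in\mathbb R^n:\ R(x+tz)>R(x)\text{ for all }x\in\Sigma_k,\ t\ne0\}.$$
This is the complement of the symmetrized descent set $\mathcal T_R(\Sigma_k)$ of [11]. For a norm, that set coincides with the descent set of [12]. Program (1) recovers all of $\Sigma_k$ if and only if $\ker M\setminus\{0\}\subset\mathcal G(R)$. The uniform compliance measure of [11, 12], written $A^U_{\Sigma_k}$ there, is
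$$A(R):=\mathbb P\big(z\in\mathcal G(R)\big),\qquad z\sim\mathcal N(0,I_n).$$
It is the normalized volume of $\mathcal G(R)$ on the unit sphere. It is also the probability of uniform recovery from $n-1$ Gaussian measurements.

In [12], $A$ was maximized over weighted $\ell^1$-norms for $(n,k)=(3,1)$. Higher dimensions were left open in [11, 12, 13], which turn to compliance measures based on the restricted isometry property (RIP). For those measures, the $\ell^1$-norm is optimal in the whole of $\mathcal C$ [11, 13].

### 1.2 Symmetries of the best regularizer

Both $\Sigma_k$ and $A$ are invariant under sign changes and permutations of the coordinates, and [12] gives this as the reason to expect the $\ell^1$-norm to win. Symmetry is also a standing assumption in other work on the limits of convex penalties, such as [1].

However, invariance of the problem only makes the *set* of maximizers invariant. This raises a question that, to our knowledge, has not been considered: *how much compliance is lost by requiring the regularizer to share the symmetries of the model?*

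### 1.3 Optimality and non-optimality results

1. In Section 2, we show that nothing is lost among weighted $\ell^1$-norms, for any $n$ and $k$ (Theorem 2.1).
2. In Section 3, we show that either symmetry alone limits the compliance to $(33d/n)^n$. The $\ell^1$-norm reaches this bound up to the value of the constant (Theorem 3.1).
3. In Section 4, we build a norm with compliance at least $(c/\log^9(n/d))^n$ (Theorem 4.1). This is our main result. It shows that symmetry costs a factor $(n/d)^{(1+o(1))n}$ as $k/n\to1/2$ (Corollary 4.1).

We write $\mathbf 1=(1,\dots,1)$, $a_+=\max(a,0)$, and $x_{(1)}\ge\dots\ge x_{(n)}$ for the coordinates of $x$ sorted by signed value. All constants, including those in $O(\cdot)$, are absolute. Proofs are in the Annex.

## 2 The case of weighted 1-norms in any dimension

Let $\|x\|_w=\sum_iw_i|x_i|$ with $w_i>0$. By the null space property [4, Chapter 4], $z\in\mathcal G(\|\cdot\|_w)$ if and only if the $k$ largest of the numbers $w_i|z_i|$ have a smaller sum than the other $n-k$.

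**Theorem 2.1.** *For all $k\ge1$, $n>2k$ and $w\in(0,\infty)^n$,*
$$A(\|\cdot\|_w)\le A(\|\cdot\|_1),$$
*with equality only if all the weights are equal.*

No solid angle needs to be computed. We differentiate along the path of weights $w^\lambda$ and pair terms by transpositions, a standard device for arrangement increasing functions [7, Chapter 6]. In statistical terms, the theorem says that the null space property defines an unbiased test of equality of variances. Unbiasedness of related tests is proved in [2, 3].

## 3 Compliance of symmetric regularizers

We call $R$ *sign-invariant* if $R(x)$ depends only on $(|x_1|,\dots,|x_n|)$, and *permutation-invariant* if it depends only on $(x_{(1)},\dots,x_{(n)})$.

**Lemma 3.1.** *Let $0\le k<n/2$. If $R\in\mathcal C$ is sign-invariant, then $A(R)\le(2d+2)^n/n!$.*

The permutation-invariant case reduces to this lemma by majorization, a tool used in [10] for concave penalties.

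**Theorem 3.1.** *If $R\in\mathcal C$ is sign-invariant or permutation-invariant, then*
$$A(R)\le\Big(\frac{33\,d}{n}\Big)^n .$$
*Moreover, $A(\|\cdot\|_1)\ge\big(\frac{d}{19\,n}\big)^n$.*

## 4 A norm that breaks the symmetries

We look for a norm $R$ such that $\mathcal G(R)$ contains a large neighborhood of $\mathbf 1$. This neighborhood will be thin in a few directions and wide in all the others.

Assume that $n/d$ exceeds a large constant. Let $b$ be the smallest odd integer with $b\ge\log_2(n/d)$. Split $\{1,\dots,n\}$ into $N=\lfloor n/b\rfloor$ *full* blocks of size $b$ and at most one shorter block. For a block $\beta$, let $s_\beta(x)=\sum_{i\in\beta}x_i$. Set
$$H:=\Big\{h:\ \langle h,\mathbf 1\rangle=0,\ \ \|h\|_\infty\le1,\ \ |s_\beta(h)|\le d/n\text{ for every block }\beta\Big\}.$$
There are only $\lceil n/b\rceil$ thin directions, and $(d/n)^{\lceil n/b\rceil}\ge4^{-n}$.

### 4.1 From location estimators to norms

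**Definition 4.1 (Slope and cost).** A function $F:\mathbb R^n\to\mathbb R$ has *slope* $\nu$ and *cost* at most $\kappa$ if $F=F_1-F_2$, where $F_i(x)=\max_{g\in B_i}\langle g,x\rangle$ for finite sets $B_i$, and

- $\langle g,\mathbf 1\rangle$ takes a single value $\nu_i$ on $B_i$, with $\nu_1-\nu_2=\nu$;
- $|\langle g,h\rangle|\le\kappa$ for all $g\in B_1\cup B_2$ and $h\in H$.

**Lemma 4.1.** *Let $\mu=F_1-F_2$ have slope $1$ and cost at most $\kappa$, with $\kappa\ge1$. Suppose that $\mu$ vanishes on $\Sigma_k$. Put*
$$R_0(x)=\max\big(F_1(x),F_2(x)\big)-\Big(\nu_2+\frac12\Big)\frac{\langle x,\mathbf 1\rangle}{n},\qquad R(x)=R_0(x)+R_0(-x)+\frac{\|x\|_1}{4n}.$$
*Then $R$ is a polyhedral norm and $\mathbf 1+\frac1{4\kappa}H\subset\mathcal G(R)$.*

The idea of turning a piecewise linear map into the solution of a convex program appears in [6]. The point of Lemma 4.1 is that one norm serves a whole set of kernels, whose size is controlled by the cost.

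Such a $\mu$ returns the common value of any $n-k$ equal coordinates. In robust statistics this is called the exact fit property [9]. For $n=2k+1$, the median is an example. Writing it as the sum of the $k+1$ largest coordinates minus the sum of the $k$ largest gives $\kappa=k+1$ and $R_0=\frac12\|\cdot\|_1$ on $\Sigma_k$. To improve on the $\ell^1$-norm, we need a cheaper substitute for the median.

### 4.2 An exact fit estimator with small cost

**Proposition 4.1.** *There is a function $\mu$ with slope $1$ and cost $O(b^8)$ that vanishes on $\Sigma_k$.*

The difficult inputs have about $n/2$ coordinates near each of two levels, and $\mu$ must tell which level holds the majority. If the levels are known to relative precision well below $1/b$, rounding a block sum gives the exact number of coordinates at each level in that block. Block sums have a very small cost, so this count is cheap. Most of the proof deals with locating the levels and with coordinates far from both.

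**Theorem 4.1.** *There are constants $c,C_0>0$ such that, whenever $n/d\ge C_0$, an explicit polyhedral norm $R$ on $\mathbb R^n$ satisfies*
$$A(R)\ge\Big(\frac{c}{\log^9(n/d)}\Big)^n .$$
*For this norm, (1) is a linear program with $O(n\log^5(n/d))$ variables and constraints, in addition to $Mx=y$.*

Theorems 3.1 and 4.1, with the bound $A\le1$, answer our question.

**Corollary 4.1.** *Let $\mathcal C_{\rm sym}$ be the set of regularizers in $\mathcal C$ that are sign-invariant or permutation-invariant. There is $\rho_0<1/2$ such that, for all $n,k$ with $\rho_0\le k/n<1/2$,*
$$\sup_{\mathcal C}A\ \ge\ 2^n\sup_{\mathcal C_{\rm sym}}A\ \ge\ 2^nA(\|\cdot\|_1).$$
*As $k/n\to1/2$, both $\sup_{\mathcal C}A/\sup_{\mathcal C_{\rm sym}}A$ and $\sup_{\mathcal C}A/A(\|\cdot\|_1)$ equal $(n/d)^{(1+o(1))n}$.*

## 5 Discussion and future work

The volume-based measure and its RIP-based substitutes select the same weighted $\ell^1$-norm. Over all convex regularizers they disagree: the $\ell^1$-norm is optimal for the substitutes, while for the volume no nearly optimal regularizer has either symmetry once $k/n$ is close to $1/2$. Restricting the search to invariant regularizers is therefore not harmless, even for plain sparsity.

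We do not propose our norm as a practical replacement for the $\ell^1$-norm. Our lower bound on its compliance is still very small, the constants are not optimized, and Theorem 4.1 says nothing about $k\ll n$.

Three questions remain open. We do not know the smallest dimension, or the smallest ratio $k/n$, at which the $\ell^1$-norm stops being optimal. For $n=2k+1$ we have shown that $\sup_{\mathcal C}A=n^{-o(n)}$, but we have not determined its finer order. Finally, we do not know whether the $\ell^1$-norm is exactly optimal in $\mathcal C_{\rm sym}$.

## 6 Annex

### 6.1 Proofs for Section 2

*Proof of Theorem 2.1.* Let $\theta_i=\log w_i$ and assume that $\theta$ is not constant. For $\xi\in\mathbb R^n$, let $S=S(\xi)$ index its $k$ largest coordinates, and put
$$\Phi(\xi)=\log\sum_{i\in S}e^{\xi_i}-\log\sum_{j\notin S}e^{\xi_j}.$$
This function is Lipschitz and permutation-invariant. With $a_i=\log|z_i|$, we have $1-A(\|\cdot\|_w)=\mathbb P(\Phi(a+\theta)\ge0)$.

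Let $p_i$ be $e^{\xi_i}$ divided by the sum above in which it appears. When the coordinates of $\xi$ are distinct,
$$\langle\nabla\Phi(\xi),\theta\rangle=\sum_{i\in S,\ j\notin S}p_ip_j(\theta_i-\theta_j).$$
Let $\psi_\varepsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[0,\infty)$. Define
$$m_\varepsilon(\lambda)=\mathbb E\,\psi_\varepsilon(\Phi(a+\lambda\theta)),\qquad K_{ij}(\xi)=\psi_\varepsilon'(\Phi(\xi))\,p_ip_j\,1_{\{i\in S,\,j\notin S\}}.$$
The density $f_\lambda$ of $a+\lambda\theta$ is proportional to $\exp\sum_i(\xi_i-\frac12e^{2\xi_i-2\lambda\theta_i})$. If $\tau_{ij}$ exchanges coordinates $i$ and $j$, then $K_{ji}\circ\tau_{ij}=K_{ij}$. Differentiating and grouping $(i,j)$ with $(j,i)$ gives
$$m_\varepsilon'(\lambda)=\sum_{(i,j):\,\theta_i>\theta_j}(\theta_i-\theta_j)\int K_{ij}(\xi)\big[f_\lambda(\xi)-f_\lambda(\tau_{ij}\xi)\big]\,d\xi .\tag{2}$$
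Moreover,
$$\log\frac{f_\lambda(\xi)}{f_\lambda(\tau_{ij}\xi)}=\tfrac12\big(e^{2\xi_i}-e^{2\xi_j}\big)\big(e^{-2\lambda\theta_j}-e^{-2\lambda\theta_i}\big),$$
which is positive when $\lambda>0$, $\theta_i>\theta_j$ and $\xi_i>\xi_j$. Hence every integrand in (2) is nonnegative for $\lambda\ge0$.

For strictness, fix $i,j$ with $\theta_i>\theta_j$. Take a nearly constant vector with distinct coordinates, the $i$-th being the largest and the $j$-th the smallest. There $\Phi<0$, since $n>2k$. Increase the $i$-th coordinate until $\Phi=0$, and let $Q$ be a small closed cube centered at the resulting point, on which the coordinates stay distinct.

On $Q\times[\frac12,1]$, the function $p_j[f_\lambda-f_\lambda\circ\tau_{ij}]$ has a positive lower bound. Also $\partial_i\Phi=p_i>0$ on $Q$. So there are $\varepsilon_0>0$ and a nonempty open set of lines parallel to the $i$-th axis along which $\Phi$ crosses $[-\varepsilon_0,0]$ inside $Q$. On each of these lines, the integral of $\psi_\varepsilon'(\Phi)p_i$ over $Q$ equals $1$ for $\varepsilon\le\varepsilon_0$.

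Therefore $m_\varepsilon(1)-m_\varepsilon(0)$ has a positive lower bound independent of $\varepsilon\le\varepsilon_0$. Letting $\varepsilon\to0$ gives $A(\|\cdot\|_w)<A(\|\cdot\|_1)$. ∎

### 6.2 Proofs for Section 3

*Proof of Lemma 3.1.* For $k=0$ the bound exceeds $1$, so let $k\ge1$.

*Reduction to a norm.* The gauge $R_1$ of $\{R\le R(0)+1\}$ is a sign-invariant norm. Suppose that $R_1(x+tz)\le R_1(x)$ with $x\in\Sigma_k$ and $tz\ne0$. Then $x\ne0$, and after rescaling $(x,t)$ so that $R_1(x)=1$, we get $R(x+tz)\le R(0)+1=R(x)$. Thus $\mathcal G(R)\subset\mathcal G(R_1)$, and we may assume that $R$ is a norm. Let $B$ be its dual unit ball. By sign invariance, we may replace each $z_j$ by $|z_j|$, which is almost surely positive.

*A necessary condition.* Start from $B_0=B$. At step $t=1,\dots,n$:

- put $w_j^{t-1}=\max_{g\in B_{t-1}}g_j$ for each index $j$ not yet chosen;
- choose among these indices the one, $i_t$, maximizing $w_j^{t-1}z_j$ (the smallest in case of a tie), and call the maximum $X_t$;
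- put $B_t=\{g\in B_{t-1}:g_{i_t}=w_{i_t}^{t-1}\}$ if $t\le k$, and $B_t=B_k$ otherwise.

The set $B_t$ depends only on $i_1,\dots,i_t$ and is invariant under sign changes of the other coordinates. For such a coordinate $j$ and $g\in B_t$, we therefore have $|g_j|\le w_j^t\le w_j^{t-1}$. Also $X_1>0$.

Let $z\in\mathcal G(R)$ and $S=\{i_1,\dots,i_k\}$. If $x$ is supported in $S$, then $t=0$ minimizes $R(x+tz)$, so some subgradient of $R$ at $x$ is orthogonal to $z$. Thus $B$ and $B\cap z^\perp$ have the same support function on $\mathbb R^S$, hence the same projection on $\mathbb R^S$. Whether an element of $B$ lies in $B_k$ depends only on this projection, so there is $g\in B_k\cap z^\perp$. It gives
$$\sum_{t\le k}X_t=\sum_{i\in S}g_iz_i=-\sum_{j\notin S}g_jz_j\le\sum_{t>k}X_t.\tag{3}$$

*Comparison with uniform order statistics.* A coordinate of a uniform point on the sphere of $\mathbb R^3$ is uniform on $[-1,1]$. So we can generate the $z_j$ as independent uniform variables on $[0,\chi_j]$, where the $\chi_j$ are norms of independent standard Gaussian vectors of $\mathbb R^3$. Condition on the $\chi_j$.

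Given $(i_s,X_s)_{s\le t}$ with $X_t>0$, the remaining $z_j$ are independent and uniform on $[0,a_j]$, where
$$a_j=\min\Big(\chi_j,\ \min_{s\le t}X_s/w_j^{s-1}\Big).$$
Since $w_j^ta_j\le X_t$, we get $X_{t+1}/X_t\le\max_jz_j/a_j$. Conditionally on the past, the right side is a maximum of $n-t$ independent uniform variables on $[0,1]$. If $X_t=0$, all later $X_s$ vanish.

Let $Y_1\ge\dots\ge Y_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. The ratios $Y_{t+1}/Y_t$ are independent, and each is distributed as a maximum of $n-t$ uniform variables [8]. Successive quantile couplings therefore make $X_t/Y_t$ nonincreasing in $t$. If (3) holds, then $X_k>0$, and dividing by $X_k/Y_k$ yields
$$\sum_{t\le k}Y_t\le\sum_{t>k}Y_t.\tag{4}$$

*Conclusion.* Up to a common positive factor, $(Y_t)_t$ is distributed as $(E_t+\dots+E_n)_t$, with independent standard exponential variables $E_s$. Then (4) reads $\sum_sc_sE_s\le0$, where $c_s=\min(s,2k-s)\ge-d$. By Markov's inequality,
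$$A(R)\le\mathbb E\exp\Big(-\frac{\sum_sc_sE_s}{d+1}\Big)=\prod_{s=1}^n\frac{d+1}{d+1+c_s}\le\frac{(d+1)^n}{k!\,(n-k)!}\le\frac{(2d+2)^n}{n!}.$$
Here we used $d+1+c_s\ge s$ for $s\le k$, and $d+1+c_s=n+1-s$ for $s>k$. ∎

*Proof of Theorem 3.1.* The cube $[1,1+d/n]^n$ lies in $\mathcal G(\|\cdot\|_1)$, because $k(1+d/n)<n-k$. The Gaussian density is at least $19^{-n}$ on $[0,2]^n$. This proves the lower bound. The sign-invariant case follows from Lemma 3.1 and $n!\ge(n/e)^n$.

Let $R$ be permutation-invariant. Replacing it by $R(x)+R(-x)$ can only enlarge $\mathcal G(R)$, so we assume that $R$ is even.

For a vector $v$ with entries $v_1\ge\dots\ge v_m>0$, let $t(v)\le(m+1)/2$ be the least number of leading entries carrying at least half of the sum. Write $v=v'+v''$, where $v'$ consists of the first $t(v)-1$ entries and a part of the next one, chosen so that $v'$ and $v''$ have equal sums. All entries of $v''$ are at most $v_{t(v)}$, so $v'$ majorizes $v''$. Hence $v''$ is a convex combination of permutations of $v'$ [7, Chapter 2].

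Apply this separately to the magnitudes of the $n_+$ positive and the $n_-$ negative entries of $z$. Call the resulting numbers $t_+$ and $t_-$, with value $0$ for an empty part. We obtain $z=z'+z''$, where $z'$ is $(t_++t_-)$-sparse and
$$R(-z'+z)=R(z'')\le R(z')=R(-z').$$
So $z\in\mathcal G(R)$ forces $t_++t_-\ge k+1$, and then
$$t_\pm\ge k+1-\frac{n_\mp+1}{2}=\frac{n_\pm-d+1}{2}.$$
Each nonempty part thus satisfies the $\ell^1$ null space inequality of order $k_\pm=\lceil(n_\pm-d-1)/2\rceil_+$, and $1\le n_\pm-2k_\pm\le d+1$.

Given the signs of $z$, the two parts are independent vectors of absolute Gaussians. Lemma 3.1, applied to the $\ell^1$-norm on each part, bounds the conditional probability of $\{z\in\mathcal G(R)\}$ by
$$\frac{(2d+4)^n}{n_+!\,n_-!}\le\frac{(4d+8)^n}{n!}\le\Big(\frac{12ed}{n}\Big)^n\le\Big(\frac{33d}{n}\Big)^n.\qquad∎$$

### 6.3 Proofs for Section 4

*Proof of Lemma 4.1.* The function $R_0$ is sublinear and polyhedral, so $R$ is a polyhedral norm. Let $z\in\mathbf 1+\frac1{4\kappa}H$ and $x\in\Sigma_k$. Then $\langle z,\mathbf 1\rangle=\|z\|_1=n$ and $F_1(x)=F_2(x)$. Using a linear form active at $x$, we get
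$$F_i(x+tz)\ge F_i(x)+t\nu_i-|t|/4 .$$
Take $i=1$ if $t>0$ and $i=2$ if $t<0$. Since $\nu_1=\nu_2+1$, this gives $R_0(x+tz)\ge R_0(x)+|t|/4$. The same inequality holds with $(-x,-t)$ in place of $(x,t)$. The $\ell^1$ term decreases by at most $|t|/4$. Hence $R(x+tz)\ge R(x)+|t|/4$. ∎

#### 6.3.1 Rules for the cost

Slopes and cost bounds add under sums. Multiplication by $a\in\mathbb R$ multiplies the slope by $a$ and the cost bound by $|a|$. The substitution $x\mapsto-x$ changes the sign of the slope and preserves the cost bound.

If $F$ and $G$ have the same slope, then $\max(F,G)$ and $\min(F,G)$ have that slope, and their cost is at most the sum of the two cost bounds. This follows from the classical identity (see [5])
$$\max(F_1-F_2,\,G_1-G_2)=\max(F_1+G_2,\,G_1+F_2)-(F_2+G_2).$$
We will use the clipping function
$$\operatorname{cl}(v,a):=\max\big(-a_+,\min(v,a_+)\big),$$
which is odd in $v$. If $F$ and $G$ have slope $0$ and costs at most $\kappa$ and $\kappa'$, then $|F|$ and $\operatorname{cl}(F,G)$ have slope $0$ and costs at most $2\kappa$ and $\kappa+2\kappa'$.

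All our functions are built by these rules from the following ones. In particular, they are positively homogeneous.

| Function | Slope | Cost at most |
|---|---|---|
| $\langle x,\mathbf 1\rangle$ | $n$ | $0$ |
| $\sigma_t(x)=x_{(1)}+\dots+x_{(t)}$ | $t$ | $t$ |
| $s_\beta(x)$ | $\lvert\beta\rvert$ | $d/n$ |
| sum of the $t$ largest means $s_\beta(x)/b$ of full blocks | $t$ | $td/(nb)$ |

#### 6.3.2 Construction of the estimator

Put
$$r=\lfloor N/(16b)\rfloor,\qquad\mathcal J=\{2^id:\ i\ge0,\ 2^id\le r/4\},\qquad J=\max\mathcal J .$$
Since $2^{b-2}<n/d\le2^b$ and $n/d$ is large, we have $r\ge\max(4d,b)$, $n/r=O(b^2)$, $J>r/8$ and $|\mathcal J|\le b$. Also $2J\le(n-J)/2$.

Let $U(x)$ be the mean of the $x_{(i)}$ over the indices $(n-J)/2<i\le(n+1)/2$. There are at least $J/2$ such indices. Put $L(x)=-U(-x)$ and $W=U-L$. As normalized differences of two functions $\sigma_t$, both $U$ and $L$ have slope $1$ and cost $O(n/J)=O(b^2)$. On $\Sigma_k$ we have $L\le0\le U$, because $(n+1)/2\le n-k$.

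Call $x\in\Sigma_k$ *critical* if $L(x)<0$. Let such an $x$ have $p$ positive and $q$ negative entries, and define its *gap* $\Delta=n-2q$. Then $q>(n-J)/2$ and $p+q\le k$, so
$$d+2p\le\Delta<J.\tag{5}$$
In particular $p<J/2$, and so $U(x)=0$. For every $x\in\Sigma_k$, either $U(x)=L(x)=0$, or $x$ is critical, or $-x$ is critical. The next lemma separates the last two cases at one scale of the gap.

**Lemma 6.1.** *For each $j\in\mathcal J$, there is an odd function $T_j$ with slope $0$ and cost $O(b^6)$ such that, for every critical $x$,*
$$T_j(x)\ge0\quad\text{if }\Delta\le j,\qquad\qquad T_j(x)\ge W(x)\quad\text{if }j/2\le\Delta\le j .$$

*Proof.* **Step 1: definition.** Let $u=(\sigma_{2j}-\sigma_j)/j$ and $l(x)=-u(-x)$. These estimate the two levels. Put
$$\Theta(x)=\langle x,\mathbf 1\rangle-\sigma_{2j}(x)+\sigma_{2j}(-x)+2j\big(u(x)+l(x)\big),\qquad P=\Theta-\frac n2(u+l).$$
Thus $\Theta(x)$ is the sum of the entries of the vector $\tilde x$ obtained by replacing the $2j$ largest entries of $x$ by $u(x)$ and the $2j$ smallest by $l(x)$.

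Sort the means of the full blocks in decreasing order, and let $y^+(x)$ be the average of those of ranks $r+1,\dots,2r$. Put $y^-(x)=-y^+(-x)$. Let $\varepsilon=1/(1000b)$ and $\Gamma=\frac\varepsilon4\mathbb Z\cap[0,b]$. Each $(\alpha,\alpha')\in\Gamma^2$ gives candidate levels that depend only on block sums:
$$\hat u=y^++\alpha(y^+-y^-),\qquad\hat l=y^--\alpha'(y^+-y^-),\qquad\hat w=\hat u-\hat l .$$
For this pair, define
$$v_{\beta,c}=s_\beta-(|\beta|-c)\hat u-c\,\hat l,\qquad\rho_\beta=\sum_{c=0}^{|\beta|}\operatorname{cl}\Big(v_{\beta,c},\ \frac{\hat w}{50}-|v_{\beta,c}|\Big),$$
$$Q=\frac1j\Big(\Theta-\sum_\beta\rho_\beta-\frac n2(\hat u+\hat l)\Big),\qquad\omega=\varepsilon(u-l)-|\hat u-u|-|\hat l-l|,$$
$$T^{\alpha,\alpha'}=\operatorname{cl}\big(Q-\operatorname{cl}(Q,\hat w/10),\ \omega\big).$$
Subtracting $\rho_\beta$ rounds the sum of block $\beta$, and $\omega$ switches off inaccurate candidates. Finally, set
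$$T_j=\frac2rP+\frac2\varepsilon\sum_{(\alpha,\alpha')\in\Gamma^2}T^{\alpha,\alpha'}.$$

Replace $x$ by $-x$ and exchange $\alpha$ with $\alpha'$. Then $(u,l,\hat u,\hat l)$ becomes $(-l,-u,-\hat l,-\hat u)$, and $v_{\beta,c}$ becomes $-v_{\beta,|\beta|-c}$. So $\hat w$ and $\omega$ are unchanged, while $\Theta$, $P$, $\rho_\beta$ and $Q$ change sign. Hence $T_j$ is odd.

**Step 2: cost.** The functions $u,l,\hat u,\hat l$ have slope $1$, and $\Theta$ has slope $n$. So all arguments of $\operatorname{cl}$ and $|\cdot|$ above have slope $0$, as does $T_j$.

The cost is $O(1)$ for $u$ and $l$, $O(j)$ for $\Theta$, and $O(n/r)=O(b^2)$ for $2P/r$. It is $O(d/n)$ for $\hat u$ and $\hat l$, hence $O(bd/n)$ for each $v_{\beta,c}$. There are at most $2n$ pairs $(\beta,c)$, so $\sum_\beta\rho_\beta$ has cost $O(bd)$. Since $j\ge d$, the functions $Q$ and $T^{\alpha,\alpha'}$ have cost $O(b)$. As $|\Gamma|^2/\varepsilon=O(b^5)$, the cost of $T_j$ is $O(b^6)$.

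**Step 3: sign.** Let $x$ be critical with $\Delta\le j$. By (5), $p<j$, so $u=0$. Since $2j\le(n-J)/2$, we have $l\le L<0$. By homogeneity we assume $l=-1$, so that $W\le1$.

The vector $\tilde x$ lies in $[-1,0]^n$ and is negative exactly where $x$ is. Call a block *clean* if $x=\tilde x$ on it. At most $4j\le r$ blocks are not clean. Let $c_\beta$ be the number of negative entries in block $\beta$, and put
$$e_\beta=s_\beta(\tilde x)+c_\beta\ge0,\qquad E=\sum_\beta e_\beta .$$
Then $\Theta=E-q$, so
$$P=E+\Delta/2\ge0.\tag{6}$$

Fix $(\alpha,\alpha')$. If $\omega\le0$, then $T^{\alpha,\alpha'}=0$. Suppose that $\omega>0$. Then $|\hat u|+|\hat l+1|<\varepsilon$ and $\hat w\ge1/2$. For each $\beta$, consecutive $v_{\beta,c}$ differ by $\hat w$, so at most one of them has modulus below $\hat w/50$. Hence $|\rho_\beta|\le\hat w/100$. Put
$$\tau_\beta=s_\beta(\tilde x)-(|\beta|-c_\beta)\hat u-c_\beta\hat l=e_\beta-(|\beta|-c_\beta)\hat u-c_\beta(\hat l+1).$$
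Then $\tau_\beta\ge-b\varepsilon\ge-\hat w/100$, so $\tau_\beta-\rho_\beta\ge-\hat w/50$ for every block.

For a clean block, $\tau_\beta=v_{\beta,c_\beta}$. Either $|\tau_\beta|\le\hat w/100$, in which case $\rho_\beta=\tau_\beta$, or $\tau_\beta>\hat w/100\ge\rho_\beta$. In both cases $\tau_\beta-\rho_\beta\ge0$. Using $\sum_\beta c_\beta=q$, we obtain
$$Q=\frac1j\Big(\sum_\beta(\tau_\beta-\rho_\beta)+\frac\Delta2\hat w\Big)\ge\Big(\frac{\Delta}{2j}-0.08\Big)\hat w .$$
Thus $Q\ge-\hat w/10$, and $Q-\operatorname{cl}(Q,\hat w/10)=(Q-\hat w/10)_+$. It follows that $T^{\alpha,\alpha'}\ge0$. With (6), this proves $T_j\ge0$.

If also $\Delta\ge j/2$, then $Q-\hat w/10\ge0.07\hat w\ge\varepsilon\ge\omega$. Hence
$$T^{\alpha,\alpha'}=\omega\qquad\text{whenever }\omega>0\text{ and }j/2\le\Delta\le j.\tag{7}$$

**Step 4: size.** Assume $j/2\le\Delta\le j$. If $E\ge r/2$, then (6) gives $T_j\ge1\ge W$. Suppose that $E<r/2$. We show that one candidate pair is accurate.

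Since $b$ is odd, each of the $N$ numbers $c_\beta-b/2$ attached to the full blocks has modulus between $1/2$ and $b/2$. Their sum has modulus at most $(\Delta+b)/2\le r\le N/4$. If $N_+$ of them are positive, then
$$-\frac N4\le\frac b2N_+-\frac12(N-N_+),\qquad\text{so}\qquad N_+\ge\frac{N}{2(b+1)}\ge4r .$$
In the same way, at least $4r$ of them are negative.

At most $r$ blocks are not clean, and fewer than $r$ have $e_\beta>1/2$. So at least $2r$ full blocks are clean and satisfy $s_\beta(x)=e_\beta-c_\beta\le-b/2$. At least $2r$ others are clean and satisfy $s_\beta(x)\ge-(b-1)/2$. Also, at most $r$ block means lie outside $[-1,0]$. Therefore
$$-1\le y^-\le-\frac12,\qquad-\frac12+\frac1{2b}\le y^+\le0 .$$
In particular $\frac1{2b}\le y^+-y^-\le1$. The real values of $\alpha$ and $\alpha'$ giving $\hat u=0$ and $\hat l=-1$ thus lie in $[0,b]$. Rounding them down to $\Gamma$ changes each of $\hat u,\hat l$ by at most $\varepsilon/4$. For this pair $\omega\ge\varepsilon/2$, and (7) gives $T_j\ge1\ge W$. ∎

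The sign of $T_j$ is not controlled at scales below the gap. We therefore use the scales in decreasing order and stop once their outputs add up to $W$.

*Proof of Proposition 4.1.* Define
$$T=\sum_{j\in\mathcal J}\operatorname{cl}\Big(T_j,\ W-\sum_{j'\in\mathcal J,\ j'>j}|T_{j'}|\Big),\qquad\mu=\frac{U+L+T}{2}.$$
The function $\mu$ is odd. It has slope $1$ and cost $O(|\mathcal J|^2b^6)=O(b^8)$.

Let $x\in\Sigma_k$. If $U(x)=L(x)=0$, then every term of $T$ vanishes and $\mu(x)=0$. Otherwise, since $\mu$ is odd, we may assume that $x$ is critical. By (5), there is a smallest $j^*\in\mathcal J$ with $\Delta\le j^*$, and it satisfies $\Delta\ge j^*/2$.

By Lemma 6.1, $T_j\ge0$ for $j\ge j^*$, and $T_{j^*}\ge W$. So the terms of $T$ with $j\ge j^*$ add up to $\min(W,\sum_{j\ge j^*}T_j)=W$, and those with $j<j^*$ vanish. Since $U=0$ and $L=-W$, we get $\mu(x)=0$. ∎

#### 6.3.3 Volume and size of the program

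*Proof of Theorem 4.1.* Lemma 4.1 and Proposition 4.1 give a polyhedral norm $R$ with $\mathbf 1+\eta H\subset\mathcal G(R)$, where $\eta\le1/4$ and $1/\eta=O(b^8)$. Put $\delta=d/n$. Let $V$ be the set of vectors $v$ such that, in every block $\beta$,
$$|v_i|\le\frac\eta{4b}\ \text{ for all }i\in\beta\text{ except the last},\qquad|s_\beta(v)|\le\frac{\eta\delta}{4b}.$$
Replacing the last coordinate of each block by the block sum preserves Lebesgue measure. As $\delta\ge2^{-b}$,
$$\operatorname{vol}(V)=\Big(\frac\eta{2b}\Big)^n\delta^{\lceil n/b\rceil}\ge\Big(\frac\eta{8b}\Big)^n .$$

Let $v\in V$ have mean $\bar v$. Then $\|v\|_\infty\le\eta/4$ and $|\bar v|\le\eta\delta/(4b)$. The vector $h=(v-\bar v\mathbf 1)/(1+\bar v)$ has zero sum and satisfies $\|h\|_\infty\le\eta$ and $|s_\beta(h)|\le\eta\delta$. So $h\in\eta H$. Since $\mathcal G(R)$ is a cone, it contains $\mathbf 1+v=(1+\bar v)(\mathbf 1+h)$.

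The Gaussian density is at least $19^{-n}$ on $\mathbf 1+V\subset[0,2]^n$. Hence
$$A(R)\ge\Big(\frac{\eta}{152\,b}\Big)^n\ge\Big(\frac{c}{\log^9(n/d)}\Big)^n .$$

Finally, $\mu$ is obtained by $O(|\mathcal J|\,|\Gamma|^2n)=O(nb^5)$ applications of the rules of Section 6.3.1. Each application defines the two new convex parts as sums, nonnegative multiples or maxima of earlier ones. In epigraph form, it adds $O(1)$ variables and linear inequalities. The $O(b)$ sums of largest entries that we start from need $O(n)$ variables and inequalities each, by the formula $\sigma_t(x)=\min_a\big(ta+\sum_i(x_i-a)_+\big)$. So (1) is a linear program of the stated size. ∎
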